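\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{The Price of Affine Invariance \\ in Sampling Under Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
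We study affine-invariant sampling from a smooth distribution $\nu\propto e^{-f}$ on $\R^n$ that satisfies a log-Sobolev inequality (LSI). Let $\kappa$ be the ratio of the smoothness constant to the LSI constant in the best linear coordinates, which the algorithm does not know. We prove that no algorithm can match the best preconditioner: for $\kappa\ge n^2$, sampling takes $\tilde\Omega(\kappa\sqrt n)$ queries even if each query reveals all derivatives of $f$, on targets for which $\kappa$ queries suffice once the coordinates are given. We also prove that the price is only polynomial in the dimension. Started from a point where $f$ is within $n$ of its minimum, an affine-invariant adaptive Metropolis algorithm reaches constant accuracy with $\tilde O(n^2\kappa+n^4)$ evaluations of $f$. From an arbitrary point its cost is polynomial in $n$ and $\kappa$, and polylogarithmic in the Euclidean condition number. Neither algorithmic bound assumes logconcavity.
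\end{abstract}

\section{Introduction}

The cost of sampling depends on the coordinates in which the problem is written. Suppose $\nu\propto e^{-f}$ satisfies the log-Sobolev inequality (LSI) with constant $\alpha$, and $\|\nabla^2f\|_\op\le L$. Then Langevin algorithms and their proximal variants converge in a number of steps that is polynomial in the condition number $L/\alpha$~\cite{VW19,W19,CCSW22}. A linear change of variables can make this number arbitrarily large, although it does nothing to the shape of the target. In optimization, Newton's method removes this dependence. Wibisono~\cite{W19} ends his analysis of the Proximal Langevin Algorithm under LSI by asking how affine-invariant sampling can be carried out in discrete time.

In this paper we take up that question for smooth targets under LSI. An affine-invariant algorithm behaves in the same way in all coordinates. Its cost is therefore governed by the smallest value $\kappa$ of $L/\alpha$ over all linear changes of variables, and one may hope that it runs as fast as an optimally preconditioned algorithm, apart from an additive cost for learning the preconditioner. Our main result shows that this is impossible. See Theorem~\ref{Thm:Lower} in Section~\ref{Sec:Main} for the precise statement.

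\begin{theorem*}
Let $n$ be large and $n^2\le\kappa\le\exp(n^{1/20})$. There is a family of targets, each with condition number at most $\kappa$ in some coordinates, on which every algorithm needs
\[
\frac{\kappa\sqrt n}{(\log\kappa)^{17}}
\]
queries to reach total variation (TV) distance $\frac14$, even if a query reveals $f$ in an infinitesimal neighborhood of a point. Given the coordinates, $\kappa$ evaluations of $f$ suffice.
\end{theorem*}

The bound applies to Newton-type methods, Riemannian methods, interacting ensembles and adaptive preconditioning alike. The loss is multiplicative: it cannot be replaced by an additive polynomial in $n$. In our targets, one of many blocks of coordinates hides the main mode. Each block can be explored quickly on its own, but moving all of them at once is slower by a factor of about $\sqrt n$. The best preconditioner says which block matters, and the derivatives of $f$ do not.

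Our second result shows that a polynomial factor in $n$ is also sufficient. We give an affine-invariant algorithm that needs only values of $f$. From a point $x_0$ with $f(x_0)\le\inf f+n$, it reaches TV distance $\delta$ with
\[
\tilde O\big((n^2\kappa+n^4)/\delta^2\big)
\]
evaluations (Theorem~\ref{Thm:Upper}). From an arbitrary point it needs $\tilde O(n^6\kappa^2/\delta^2)$ evaluations (Theorem~\ref{Thm:Cold}). The Euclidean ratio $L/\alpha$ enters only through logarithms. To our knowledge these are the first bounds of this kind for an implementable algorithm under LSI and smoothness alone. Thus, for $\kappa\ge n^2$ and such a starting point, the complexity of affine-invariant sampling is $\kappa\cdot n^{\Theta(1)}$ up to logarithms. We do not determine the exponent of $n$; it lies between $\frac12$ and $2$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Result} & {\bf Coordinates} & {\bf Oracle} & {\bf Queries}\\ \hline\hline
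Unadjusted Langevin~\cite{VW19} & known & first order & $\tilde O(n\kappa^2)$\\ \hline
Proximal sampler~\cite{FYC23,AC24} & known & first order & $\tilde O(\kappa\sqrt n)$\\ \hline
Subpolynomial samplers~\cite{OAI26,G26} & known & first order & $\kappa\,n^{o(1)}$\\ \hline
Lower bound~\cite{ZS26} & known & first order & $\Omega(\kappa)$\\ \hline
Lower bound (this paper) & unknown & all orders & $\tilde\Omega(\kappa\sqrt n)$\\ \hline
Adaptive Metropolis (this paper) & unknown & values & $\tilde O(n^2\kappa)$\\ \hline
\end{tabular}
\caption{Sampling under LSI to constant TV accuracy, with $n^2\le\kappa\le n^{O(1)}$, given a point where $f$ is within $n$ of its minimum.}
\end{table}

Affine-invariant ensemble methods were developed by Goodman and Weare~\cite{GW10} and, for Langevin dynamics, by Garbuno-Inigo, N\"usken and Reich~\cite{GNR20}. Tan and Chen~\cite{TC26} prove geometric ergodicity for ensemble Langevin dynamics and discrete-time variants. The closest work to our upper bounds is~\cite{MF26}, which obtains rates in terms of an affine-invariant condition number under LSI or Poincar\'e inequality. It treats mean-field dynamics in continuous time, and finite ensembles of diffusions by propagation of chaos. Hird, Maire and Negrea~\cite{HMN26} bound the cost of learning and applying a preconditioner for strongly logconcave targets. For logconcave targets one can also round by annealing~\cite{LV07}. That route is not available here, because LSI for $\nu$ need not pass to its restrictions or powers.

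Among lower bounds, the closest is that of Zhou and Suzuki~\cite{ZS26}, who show that $\Omega(\kappa)$ queries are needed under LSI in known coordinates. Within a single block, our construction poses a search problem of a similar kind. The Gaussian lower bounds of~\cite{CDLLN23} are at most of order $n$, and disappear with one Hessian query.

Section~\ref{Sec:Main} presents the lower bound and Section~\ref{Sec:Alg} the algorithm. Section~\ref{Sec:Review} collects the facts about isoperimetry that we use. Sections~\ref{Sec:ProofLower} and~\ref{Sec:ProofUpper} contain the proofs, and Section~\ref{Sec:Disc} lists open questions.

\section{Setting and main result}\label{Sec:Main}

We write $\|v\|_H^2=v^\top Hv$ and $\Ent_\nu(F)=\E_\nu[F\log F]-\E_\nu[F]\log\E_\nu[F]$. The letters $c,C$ denote positive universal constants, and $\gamma$ denotes a standard Gaussian measure.

\subsection{The affine-invariant condition number}

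Let $f\in C^2(\R^n)$, $H\succ0$ and $\kappa\ge1$. We say that $\nu\propto e^{-f}$ is {\em $(H,\kappa)$-conditioned} if
\begin{align}\label{Eq:Cond}
-H\preceq\nabla^2f\preceq H
\qquad\text{and}\qquad
\Ent_\nu(F^2)\le2\kappa\,\E_\nu\|\nabla F\|_{H^{-1}}^2
\end{align}
for all bounded, locally Lipschitz $F$. The usual assumptions, $\alpha$-LSI and $L$-smoothness, say that $\nu$ is $(LI,L/\alpha)$-conditioned. The property that~\eqref{Eq:Cond} holds for some $H$ is affine-invariant.

\begin{example}
The Gaussian $\N(0,\Sigma)$ is $(\Sigma^{-1},1)$-conditioned, whereas $L/\alpha=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.
\end{example}

An {\em instance} consists of $f$, a point $x_0$, a matrix $A_0\succ0$ and numbers $\kappa,D,\Delta$ such that, for some $H$,
\begin{align}\label{Eq:Inst}
\nu\text{ is $(H,\kappa)$-conditioned},\qquad A_0\preceq H\preceq DA_0,\qquad f(x_0)-\inf f\le\Delta.
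\end{align}
The algorithm receives $x_0,A_0,\kappa,D,\Delta$ and an oracle for $f$, which need not be normalized. It does not receive $H$. A {\em value oracle} returns $f(x)$. A {\em local oracle} returns the germ of $f$ at $x$, and so every derivative that exists there.

The matrix $A_0$ is only a crude scale. Indeed, if $\Sigma$ is the covariance of $\nu$, then the Cram\'er--Rao and Poincar\'e inequalities give $\Sigma^{-1}\preceq\E_\nu\nabla^2f\preceq H\preceq\kappa\Sigma^{-1}$. Hence under $\alpha$-LSI and $L$-smoothness we may take $A_0=\alpha I$ and $D=\kappa L/\alpha$.

\subsection{Main result: The best preconditioner cannot be matched}

\begin{theorem}\label{Thm:Lower}
Let $n$ be sufficiently large and $n^2\le\kappa\le\exp(n^{1/20})$. There is a family of instances with $x_0=0$, $A_0=I$, $D=n^2$ and $\Delta=n$ for which the following hold.
\begin{enumerate}
\item If a randomized algorithm with a local oracle has TV error at most $\frac14$ on every member, then on some member it makes at least $\kappa\sqrt n/(\log\kappa)^{17}$ queries in expectation.
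\item Given the matrix $H$ of the instance, one can sample exactly with at most $\kappa$ value queries in expectation.
\end{enumerate}
\end{theorem}

Call an algorithm with input $(f,x_0)$ {\em affine-invariant} if, for every invertible affine map $T$, its queries and output on $(f\circ T^{-1},Tx_0)$ are distributed as the images under $T$ of those on $(f,x_0)$. Taking $T=H^{1/2}$ gives a statement about the usual Euclidean class.

\begin{corollary}
Let $n,\kappa$ be as in Theorem~\ref{Thm:Lower}. Suppose an affine-invariant algorithm with a local oracle has TV error at most $\frac14$ whenever $L/\alpha\le\kappa$ and $f(x_0)\le\inf f+n$. Then its worst-case expected number of queries on this class is at least $\kappa\sqrt n/(\log\kappa)^{17}$.
\end{corollary}

In particular, the subpolynomial dependence on dimension in~\cite{OAI26,G26} has no affine-invariant counterpart under LSI.

\subsection{The hard targets}\label{Sec:Hard}

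Let $\ell=\lceil\log\kappa\rceil$, so that $2\log n\le\ell\le2n^{1/20}$. Let $K=2^k$ be the largest power of two not exceeding $\kappa/\ell^8$; then $k\le2\ell$. Fix $m=\lfloor n/k\rfloor$ disjoint blocks of $k$ coordinates. For $y\in\R^n$ we write $y^{(j)}$ for block $j$ and $y^{(-j)}$ for the other coordinates.

\paragraph{A random well.} For $y\in\R^n$ and $a\in\R^{2n}$, define
\[
u(y)=\big(\cos(y_t/\ell^4),\,\sin(y_t/\ell^4)\big)_{t=1}^n,
\qquad s_a(y)=\langle a,u(y)\rangle-n/\ell^2 .
\]
Note that $\|u(y)\|^2=n$. Let $\bar\Phi$ be the standard Gaussian tail function, and choose $\lambda$ so that $\lambda\bar\Phi(\sqrt n/\ell^2)=\frac34\log n$. Let $\mu$ be the restriction of $\lambda\gamma$ to $[-\ell,\ell]^{2n}$, and let $\cA$ be a Poisson process with intensity $\mu$. Put
\[
V(y)=\Big(1+\sum_{a\in\cA}s_a(y)_+^{\ell}\Big)^{1/\ell}-1 .
\]
The set where $V$ is small is the {\em well}. It is cut out by many random halfspaces, as in Nazarov's convex sets of large Gaussian perimeter~\cite{N03}.

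\paragraph{A hidden mode.} Fix a convex $C^2$ function $q\colon\R\to[0,\infty)$ with $q=0$ on $[\frac1\ell,\ell]$, $q\ge4\ell$ outside $(\frac1{2\ell},\ell+1)$, $|q'|\le C\ell^2$ and $q''\le C\ell^3$. For $\sigma\in\{\pm1\}^k$ and $w\in\R^k$, put
\[
U_\sigma(w)=\sum_{t=1}^kq(\sigma_tw_t),\qquad
B_\sigma=\big\{w:\tfrac1{2\ell}\le\sigma_tw_t\le\ell+1\text{ for all }t\big\}.
\]
The $K$ boxes $B_\sigma$ are disjoint. Fix a smooth function $\chi$ with $0\le\chi(s)\le e^s$, $\chi(s)=0$ for $s\le0$ and $\chi(s)=e^s$ for $s\ge1$. Our targets $\nu_{j,\sigma}$ have potentials $f_{j,\sigma}=\frac12\|y\|^2-\log W_{j,\sigma}$, where
\begin{align}\label{Eq:W}
W_{j,\sigma}(y)=1+\chi\big(\log n-V(y)\big)+\chi\big(\log(nK\ell)-V(y)-U_\sigma(y^{(j)})\big).
\end{align}
Let $f_\emptyset$ be the potential obtained by deleting the last term. Define
\[
S_y=\{a:s_a(y)\ge0\},\qquad S_y^+=\{a:s_a(y)>3\ell\}.
\]
We call $y$ a {\em hit} if $\cA\cap S_y^+=\emptyset$. Since $\log(nK\ell)\le2\ell$, we have the following.
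\begin{itemize}
\item[(H1)] If $y$ is not a hit, then $f_\emptyset$ and all the $f_{j,\sigma}$ equal $\frac12\|\cdot\|^2$ near $y$.
\item[(H2)] If $y^{(j)}\notin B_\sigma$, then $f_{j,\sigma}=f_\emptyset$ near $y$.
\item[(H3)] The germ of $f_\emptyset$ at $y$ is determined by $\cA\cap S_y$.
\end{itemize}

The proof rests on three lemmas, which we prove in Section~\ref{Sec:ProofLower}. Call $\cA$ {\em good} if $|\cA\cap S_y|\le n^2$ for all $y$ and $\gamma\{V=0\}\ge n^{-4/5}$. Below, $o(1)$ refers to $n\to\infty$, uniformly in $\kappa$.

\begin{lemma}\label{Lem:Poisson}
For all $y$ we have $\mu(S_y)\le\frac34\log n$ and $\mu(S_y^+)\ge\frac23\log n$. If $\|u(y)-u(y')\|>\ell^3$, then $\mu(S_y\cap S_{y'})\le e^{-\ell^2/10}$. Moreover, $\cA$ is good with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{Lem:LSI}
Let $H_j$ be the diagonal matrix with entries $C_1\ell^5$ on block $j$ and $C_1n$ elsewhere, for a large universal $C_1$. If $\cA$ is good, then $\nu_{j,\sigma}$ is $(H_j,\kappa)$-conditioned and $\nu_{j,\sigma}\{y^{(j)}\in B_\sigma\}=1-o(1)$. Given $j$, one can sample from it exactly with $K+O(n)$ value queries in expectation.
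\end{lemma}

\begin{lemma}\label{Lem:Explore}
Run an algorithm on $f_\emptyset$ for at most $T\le\kappa^2$ local queries. Call $(j,\sigma)$ {\em tested} if some queried hit $y$ has $y^{(j)}\in B_\sigma$. Averaged over $\cA$ and the randomness of the algorithm, the number of tested pairs is at most
\[
m\big(6T/\sqrt n+2\big)+4\ell^8\sqrt m\,T .
\]
\end{lemma}

A single hit can test $m$ pairs. Lemma~\ref{Lem:Explore} says that the amortized number is only about $\sqrt m$. A long jump lands in the well with probability at most $1/\sqrt n$, and a short step moves a typical block by only about $1/\sqrt m$.

\subsection{Proof of Theorem~\ref{Thm:Lower}}

\begin{proof}
The family consists of all $f_{j,\sigma}$ with $\cA$ good. We have $I\preceq H_j\preceq n^2I$ and $0\le\log W_{j,\sigma}\le3\ell\le n$, so~\eqref{Eq:Inst} holds by Lemma~\ref{Lem:LSI}. Since $H_j$ determines $j$, the same lemma gives the second claim.

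Suppose an algorithm contradicts the first claim. Stop it, with an arbitrary output, if it attempts more than $T=4\kappa\sqrt n/(\log\kappa)^{17}$ queries. By Markov's inequality and Lemma~\ref{Lem:LSI}, on every member its output $Y$ satisfies $Y^{(j)}\in B_\sigma$ with probability at least $\frac12-o(1)$. By Lemma~\ref{Lem:Poisson}, this remains true when $\cA$ is the unconditioned Poisson process and $(j,\sigma)$ is uniform and independent of it.

Now run the algorithm on $f_\emptyset$ with the same randomness. By (H1) and (H2), the two runs coincide unless $(j,\sigma)$ is tested. The run on $f_\emptyset$ is independent of $(j,\sigma)$, and its output lies in the box of at most $m$ of the $mK$ pairs. By Lemma~\ref{Lem:Explore},
\[
\Prob\big(Y^{(j)}\in B_\sigma\big)\le\frac3K+\frac{6T}{K\sqrt n}+\frac{4\ell^8T}{K\sqrt m}=O(\ell^{-1/2}),
\]
where we used $K\ge\kappa/(2\ell^8)$ and $m\ge n/(4\ell)$. This is a contradiction.
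\end{proof}

\section{An affine-invariant algorithm}\label{Sec:Alg}

A natural way to precondition is to estimate the covariance from the trajectory, as in the adaptive Metropolis algorithm of~\cite{HST01}. Without logconcavity, the covariance of the region explored so far can be misleading. We instead begin with proposals that are too large, and shrink them only by averages of Hessians. Every such average is bounded above by the unknown $H$, so the proposals never become too small in any direction.

\subsection{The algorithm}

Fix an instance and an accuracy $0<\delta<1$. In this section and Section~\ref{Sec:ProofUpper} we set, for a large universal $C_0$,
\[
\ell=\Big\lceil C_0\log\frac{2n\kappa D(1+\Delta)}{\delta}\Big\rceil,\quad
R=\lceil2\Delta\rceil+n\ell,\quad k_*=n\ell^7,\quad\Lambda=4k_*,\quad r_0=\frac1{100\ell}.
\]
The notation $\tilde O$ hides powers of $\ell$. The algorithm maintains a matrix $A\succ0$. With $z\sim\N(0,A^{-1})$, define
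\[
r(x)=\E\min\{1,e^{f(x)-f(x+z)}\},\qquad
v_x(y)=\big(1+f(x)-f(y)\big)_+,\qquad
g_s(x)=\E\,v_x(x+e^{-s/2}z).
\]
Thus $r$ is the Metropolis acceptance rate. We call $g=g_0$ the {\em gain}. Let $\hat r$ and $\hat g_s$ denote the empirical versions, computed from $\ell^3$ and $R\ell^2$ fresh samples respectively.

\paragraph{Run.} Start uniformly in $\{\|x-x_0\|_{A_0}^2\le1/D\}$. Use two independent Poisson clocks of rate $1$ on the time interval $[0,N]$, where $N=\ell^4\kappa(R+\Lambda)$. When the first rings, make a Metropolis step with proposal $x+z$. When the second rings, {\em test} the current point: compute $\hat r(x)$, and if $\hat r(x)\le\frac32r_0$, compute $\hat g(x)$. If then $\hat g(x)\le0.4$, stop and {\em report} $x$. Equivalently, a run has a Poisson number of rounds, each a step or a test according to a fair coin.

\paragraph{Update at $x$.} Let $s_1$ be the first multiple of $1/(R\ell\sqrt n)$ in $[0,\ell]$ with $\hat g_{s_1}(x)\ge0.7$. Draw $J=k_*\ell^6nR$ independent pairs $(s,z)$, with $s$ uniform in $[0,s_1]$ and $z\sim\N(0,A^{-1})$. With $\eta=\ell^{-5}$, set
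\begin{align}\label{Eq:Update}
A\leftarrow A+A_0-\frac{\eta s_1}{J}\sum_{(s,z)}v_x(x+e^{-s/2}z)\,\big(Azz^\top A-A\big)\,\one\{\|z\|_A^2\le n\ell\}.
\end{align}

\paragraph{Main loop.} Begin with $A=A_0$ and perform independent runs. After each report, update at the reported point. Once $\lceil\ell^3/\delta^2\rceil$ consecutive runs end without a report, perform one more run without tests and output its last point. Abort with output $x_0$ if $k_*$ updates occur, if $s_1$ does not exist, or if $A$ ceases to be positive definite.

\medskip
Every step commutes with affine maps, when $A_0$ and $A$ are transformed as quadratic forms. The arithmetic per query is polynomial in $n$. The Gaussian estimator in~\eqref{Eq:Update} is the one used in natural evolution strategies~\cite{NES14}, and the determinant argument that bounds the number of updates is familiar from ellipsoidal rounding~\cite{K96}.

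\subsection{Convergence under LSI}

\begin{theorem}\label{Thm:Upper}
On every instance, the output of the algorithm is within TV distance $\delta$ of $\nu$. The expected number of value queries is
\[
\tilde O\left(\frac{n(n+\Delta)\kappa+n^2(n+\Delta)^2}{\delta^2}\right).
\]
For $\Delta\le n$ this is $\tilde O((n^2\kappa+n^4)/\delta^2)$.
\end{theorem}

We give the proof in Section~\ref{Sec:ProofThmUpper}. Known analyses of the Metropolis random walk use a lower bound on the acceptance rate at every point~\cite{ALPW24}, which we do not have. We separate the points of low acceptance into two kinds. Where the gain is small, $f$ has large average curvature, and the update makes progress; this can happen only $\tilde O(n)$ times. Where the gain is large, some rare proposals lower $f$ by a great deal, and they dissipate enough entropy to pay for the rejections.

\subsection{Convergence from an arbitrary point}

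The same update can be used to lower $f$ before sampling. This makes the dependence on $\Delta$ logarithmic, at the cost of a second factor of $\kappa$. We give the proof in Section~\ref{Sec:ProofCold}.

\begin{theorem}\label{Thm:Cold}
There is an algorithm, commuting with affine maps in the same sense, that reaches TV distance $\delta$ on every instance with $\tilde O(n^6\kappa^2/\delta^2)$ value queries in expectation.
\end{theorem}

Under $\alpha$-LSI and $L$-smoothness, Lemma~\ref{Lem:Basic} below allows $\Delta=(\|\nabla f(x_0)\|^2+5nL)/\alpha$. The cost in Theorem~\ref{Thm:Cold} is therefore polylogarithmic in all Euclidean parameters.

\section{A review on isoperimetry}\label{Sec:Review}

We use the following standard facts; see~\cite[Chapter~5]{BGL14}. Suppose $\Ent_\nu(F^2)\le2\kappa\E_\nu\|\nabla F\|^2$ for all $F$. Then $\Var_\nu F\le\kappa\E_\nu\|\nabla F\|^2$, and a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa)}$. The hypothesis holds if $\nu$ is $(1/\kappa)$-strongly logconcave, possibly on a convex set (Bakry--\'Emery). Multiplying the density by a function with values in $[c,C]$ changes the constant in~\eqref{Eq:Cond} by a factor of at most $C/c$ (Holley--Stroock). For any probability measure and any $F$ and $w$,
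\begin{align}
\Ent(F^2)&\le\Ent((F-\E F)^2)+2\Var F,\label{Eq:Rothaus}\\
\E[F^2w]&\le\Ent(F^2)+\E[F^2]\log\E e^w.\label{Eq:Dual}
\end{align}

We also use the matrix Freedman inequality~\cite{T11}. If $X_i$ are symmetric $n\times n$ martingale differences with $\|X_i\|_\op\le b$ and $\|\sum_i\E[X_i^2\mid\text{past}]\|_\op\le\varsigma^2$ almost surely, then
\begin{align}\label{Eq:Freedman}
\Prob\Big(\max_k\Big\|\sum_{i\le k}X_i\Big\|_\op\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2\varsigma^2+2bt/3}\Big).
\end{align}

\begin{lemma}\label{Lem:Basic}
Let $\nu=e^{-f}$ be $(I,\kappa)$-conditioned, and let $f_*=\inf f$. Then
\[
\tfrac n2\log(2\pi)\le f_*\le\tfrac n2\log(2\pi e\kappa),\qquad
\tfrac12\|\nabla f\|^2\le f-f_*\le\kappa(\|\nabla f\|^2+5n),
\]
and $\E_\nu\|\nabla f\|^4\le n(n+2)$.
\end{lemma}
\begin{proof}
The two lower bounds follow by integrating and by minimizing the quadratic upper bound for $f$ at a point. The covariance of $\nu$ is at most $\kappa I$, so $f_*\le\E_\nu f\le\frac n2\log(2\pi e\kappa)$. With respect to $\nu$, the Gaussian $\N(x,I)$ has relative entropy at least $f(x)-n-\frac n2\log(2\pi)\ge f(x)-f_*-n$, and relative Fisher information at most $2\|\nabla f(x)\|^2+8n$. LSI now gives the upper bound on $f-f_*$. Finally, integration by parts gives $\E_\nu\|\nabla f\|^4\le(n+2)\E_\nu\|\nabla f\|^2\le n(n+2)$.
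\end{proof}

\section{Proofs for Section~\ref{Sec:Main}}\label{Sec:ProofLower}

We use the notation of Section~\ref{Sec:Hard}.

\subsection{Proof of Lemma~\ref{Lem:Poisson}}

\begin{proof}
For $0\le b\le b'$, the Gaussian hazard rate gives
\begin{align}\label{Eq:Tail}
e^{-(b'-b)(b'+1)}\le\bar\Phi(b')/\bar\Phi(b)\le e^{-(b'^2-b^2)/2}.
\end{align}
Put $b=\sqrt n/\ell^2$. By the choice of $\lambda$, $\mu(S_y)\le\frac34\log n$. By~\eqref{Eq:Tail}, for $|t|\le3\ell$,
\begin{align}\label{Eq:Window}
\lambda\gamma\{a:s_a(y)>t\}=\lambda\bar\Phi(b+t/\sqrt n)=(\tfrac34+o(1))\log n .
\end{align}
The part with $\langle a,u(y)\rangle>n$ has mass $o(1)$. Given any value of $\langle a,u(y)\rangle$ in $[0,n]$, each coordinate of $a$ is Gaussian with mean in $[-1,1]$ and variance at most $1$. So the restriction to $[-\ell,\ell]^{2n}$ removes a fraction of at most $4ne^{-(\ell-1)^2/2}=o(1)$ of the rest. Hence $\mu(S_y^+)\ge\frac23\log n$.

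Let $d=\|u(y)-u(y')\|>\ell^3$. On $S_y\cap S_{y'}$ we have $\langle a,u(y)+u(y')\rangle\ge2n/\ell^2$, and $\|u(y)+u(y')\|^2=4n-d^2$. This is a Gaussian tail event with $b'^2\ge b^2(1+\frac{d^2}{4n})\ge b^2+\ell^2/4$. Its mass is at most $e^{-\ell^2/8}\log n\le e^{-\ell^2/10}$.

Take a grid of mesh at most $1/(2n\ell)$, with at most $(13n\ell)^n$ points, for the angles $y_t/\ell^4$ modulo $2\pi$. Rounding to the grid changes each $s_a$ by at most $1$. At a grid point, the number of $a\in\cA$ with $s_a\ge-1$ is Poisson with mean at most $\log n$, by~\eqref{Eq:Window}. It exceeds $n^2$ with probability at most $n^2e^{-n^2}$. A union bound gives the first condition of goodness.

Let $X=\gamma\{y:\cA\cap S_y=\emptyset\}$, so that $X\le\gamma\{V=0\}$ and $\E X\ge n^{-3/4}$. For independent $y,y'\sim\gamma$, with probability $1-e^{-cn}$ at least $n/10$ coordinates satisfy $1\le|y_t-y'_t|\le2$. In that case $d^2\ge n/(20\ell^8)>\ell^6$. The probability that $\cA$ avoids $S_y\cup S_{y'}$ is $\exp(-\mu(S_y)-\mu(S_{y'})+\mu(S_y\cap S_{y'}))$. Therefore $\E X^2\le(1+o(1))(\E X)^2+e^{-cn}$, and Chebyshev's inequality gives the second condition.
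\end{proof}

\subsection{Proof of Lemma~\ref{Lem:LSI}}

\begin{proof}
Write $U=U_\sigma(y^{(j)})$ and $W=W_{j,\sigma}$. Let $\nabla_j$ be the gradient in block $j$.

\emph{Smoothness.} The entries of $\nabla s_a$ are at most $2\ell^{-3}$ in absolute value, and $\nabla^2s_a$ is diagonal with entries at most $2\ell^{-7}$ in absolute value. Put $p_a=(s_a)_+/(1+V)$. Then $\sum_ap_a^\ell\le1$, and at most $n^2\le e^\ell$ terms are nonzero. By H\"older's inequality, $\sum_ap_a^{\ell-1}\le e$ and $\sum_ap_a^{\ell-2}\le e^2$. As a function of the vector $(s_a)$, $V$ is convex, with gradient $(p_a^{\ell-1})$ and Hessian at most $\ell\operatorname{diag}(p_a^{\ell-2})$. Thus in any direction $v$,
\begin{align}\label{Eq:V}
|\partial_vV|\le6\ell^{-3}\|v\|_1,\qquad
-6\ell^{-7}\|v\|^2\le\partial_v^2V\le\|v\|_1^2 .
\end{align}
Since $|\chi'|+|\chi''|\le C(1+\chi)$, we obtain
\[
|\partial_v^2\log W|\le C\big(\|v\|_1^2+\ell^4\|v^{(j)}\|_1^2\big)
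\le C\big(n\|v^{(-j)}\|^2+\ell^5\|v^{(j)}\|^2\big).
\]
This proves $-H_j\preceq\nabla^2f_{j,\sigma}\preceq H_j$.

\emph{Three logconcave components.} Let
\[
\nu_0=\gamma,\qquad\nu_1=e^{-V}\gamma/Z_1,\qquad\nu_2=e^{-V-U}\gamma/Z_2
\]
be normalized. By~\eqref{Eq:V}, each is $\frac12$-strongly logconcave. Since $e^s-e\le\chi(s)\le e^s$, the density of $\nu_{j,\sigma}$ is within universal factors of the mixture $\bar\nu=\sum_iw_i\nu_i$ with weights proportional to $(1,nZ_1,nK\ell Z_2)$. Goodness gives $n^{-4/5}\le Z_1\le1$.

Let $V_0$ be $V$ with $y^{(j)}$ set to zero, and let $\pi=e^{-V_0}\gamma/Z$ be the corresponding law of $y^{(-j)}$. By~\eqref{Eq:V}, $|V-V_0|\le6\ell^{-3}\|y^{(j)}\|_1$. Hence $cZ\le Z_1\le CZ$, and $|V-V_0|\le1$ when $y^{(j)}$ lies in the cube $Q=[-\ell-1,\ell+1]^k$. The box $Q_\sigma=\{\frac1\ell\le\sigma_ty^{(j)}_t\le\ell\text{ for all }t\}$, on which $U=0$, has Gaussian measure $(\frac12-O(\frac1\ell))^k\ge c/K$. Also $\gamma(B_\sigma)\le1/K$, and $e^{-U}\le1/K$ outside $B_\sigma$. It follows that $cZ_1\le KZ_2\le CZ_1$, and so
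\begin{align}\label{Eq:Weights}
c\ell\le w_2/w_1\le C\ell,\qquad\min_iw_i\ge c/(n\ell).
\end{align}
The measure $W\gamma$ has total mass at least $c\ell nZ_1$, and gives mass at most $1+nZ_1\le2nZ_1$ to $\{y^{(j)}\notin B_\sigma\}$. This proves the claim about $B_\sigma$.

\emph{Poincar\'e inequality.} Write $\E_i,\Var_i$ for the moments under $\nu_i$, and $\bar F_i=\E_iF$. We split the variance into local terms and differences of means, as in~\cite{MS14}:
\[
\Var_{\bar\nu}F\le\sum_iw_i\Var_iF+w_0(\bar F_0-\bar F_1)^2+w_2(\bar F_2-\bar F_1)^2 .
\]
Since $\nu_1\le n^{4/5}\nu_0$, we have $(\bar F_0-\bar F_1)^2\le n^{4/5}\Var_0F$.

For the last term, the point is that the factor $K$ multiplies only the gradient in block $j$. Let $\pi_1=\pi\otimes\gamma(\cdot\mid Q)$ and $\pi_2=\pi\otimes\gamma(\cdot\mid Q_\sigma)$. The estimates above show that $\pi_i\le C\nu_i$, so $(\E_{\pi_i}F-\bar F_i)^2\le C\Var_iF$ for $i=1,2$. Also $\gamma(\cdot\mid Q_\sigma)\le CK\gamma(\cdot\mid Q)$. Applying the Poincar\'e inequality on $Q$ for each fixed $y^{(-j)}$ gives
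\[
(\E_{\pi_2}F-\E_{\pi_1}F)^2\le CK\,\E_\pi\big[\Var_{\gamma(\cdot\mid Q)}F\big]\le CK\,\E_1\|\nabla_jF\|^2 .
\]
With $\Var_iF\le2\E_i\|\nabla F\|^2$ and~\eqref{Eq:Weights}, we conclude that
\begin{align}\label{Eq:PI}
\Var_{\bar\nu}F\le Cn^{4/5}\,\E_{\bar\nu}\|\nabla F\|^2+C\ell K\,\E_{\bar\nu}\|\nabla_jF\|^2 .
\end{align}

\emph{LSI.} Since $w_i\E_iF^2\le\E_{\bar\nu}F^2$,
\[
\Ent_{\bar\nu}(F^2)=\sum_iw_i\Ent_{\nu_i}(F^2)+\sum_iw_i\E_iF^2\log\frac{\E_iF^2}{\E_{\bar\nu}F^2}
\le4\E_{\bar\nu}\|\nabla F\|^2+C\ell\,\E_{\bar\nu}F^2 .
\]
Apply this to $F-\E_{\bar\nu}F$, and use~\eqref{Eq:Rothaus} and~\eqref{Eq:PI}. We obtain
\[
\Ent_{\bar\nu}(F^2)\le C(\ell n^{9/5}+\ell^7K)\,\E_{\bar\nu}\|\nabla F\|^2_{H_j^{-1}} .
\]
The constant is $o(\kappa)$, and Holley--Stroock transfers the inequality to $\nu_{j,\sigma}$.

\emph{Sampling when $j$ is known.} Query points with $y^{(j)}=0$ and $y^{(-j)}\sim\gamma$ until $W\ge1+n/e$, which is equivalent to $V_0\le1$. Each trial succeeds with probability at least $\gamma\{V=0\}-\gamma(Q^c)\ge1/n$. Keep this $y^{(-j)}$ and query the $K$ points $y^{(j)}\in\{\pm1\}^k$. At all of them $V\le2$, so $W>1+n$ exactly when $y^{(j)}=\sigma$. Finally, use rejection sampling with the now known envelope $(n+1)(1+K\ell e^{-U})\gamma\ge W\gamma$. The envelope has mass at most $Cn\ell$, so the acceptance probability is at least $cZ_1\ge1/n$.
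\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Explore}}

\begin{proof}
We may assume that the algorithm is deterministic. Measure distances between queries after applying $u$. We classify the queries in order. A query is {\em near} if it is within distance $\ell^3$ of an earlier open query, and {\em far} otherwise. It is {\em open} if it is near, or if it is a far hit. In particular, every hit is open.

We first bound the number $N_{\rm far}$ of far hits. Fix a set $I$ of $s$ query times and consider the following simulation. A query $y$ is declared open if it is near or if its time is in $I$. In that case we inspect $\cA\cap S_y$ and answer correctly, using (H3). Every other query is answered with the germ of $\frac12\|\cdot\|^2$, and nothing is inspected. If the first $s$ far hits of the true run occur exactly at the times in $I$, then by (H1) the simulation agrees with the true run up to time $\max I$.

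Given the past of the simulation, $\cA$ is still a Poisson process outside the inspected sets. If $y$ is far, then by Lemma~\ref{Lem:Poisson} the uninspected part of $S_y^+$ has intensity at least
\[
\tfrac23\log n-Te^{-\ell^2/10}\ge\tfrac12\log n .
\]
So $y$ is a hit with conditional probability at most $n^{-1/2}$. A union bound over $I$ gives
\[
\Prob(N_{\rm far}\ge s)\le\binom Tsn^{-s/2}\le2^{-s}\qquad\text{for }s\ge6T/\sqrt n .
\]
Therefore $\E N_{\rm far}\le6T/\sqrt n+2$.

Join each near query to an earlier open query within distance $\ell^3$. This gives a forest with $N_{\rm far}$ trees and at most $T$ edges, which contains all hits. Project one tree to the coordinates of $u$ that belong to block $j$, and let $L_j$ be the total length of the projected edges. The images of distinct boxes $B_\sigma$ are at distance at least $2\sin(\frac1{2\ell^5})\ge\frac1{2\ell^5}$ from one another. A tour of length $2L_j$ visits all vertices, so the vertices meet at most $1+4\ell^5L_j$ of these images. By Cauchy--Schwarz, each edge contributes at most $\sqrt m\,\ell^3$ to $\sum_jL_j$. Summing over blocks and trees, at most $mN_{\rm far}+4\ell^8\sqrt m\,T$ pairs are tested.
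\end{proof}

\section{Proofs for Section~\ref{Sec:Alg}}\label{Sec:ProofUpper}

We use the notation of Section~\ref{Sec:Alg}. By affine invariance we may take $H=I$, so that $D^{-1}I\preceq A_0\preceq I$. We normalize $f$ so that $\nu=e^{-f}$. The constants $c,C$ do not depend on $C_0$. Call a quantity {\em negligible} if it is at most $e^{-c\ell}$ times a fixed polynomial in $n,\kappa,D,\Delta,1/\delta$ and $\ell$. For large $C_0$, such a quantity is smaller than any prescribed inverse polynomial in these parameters.

\subsection{Auxiliary results}

Let $\Omega=\{f\le f_*+5R\}$. By concentration, the ball of radius $5\sqrt{\kappa R}$ around the mean of $\nu$ has measure at least $1-e^{-5R}$. Its volume is at most $e^{R/2}$, and $e^{-f}\le e^{-5R}$ outside $\Omega$. Hence
\begin{align}\label{Eq:Omega}
\nu(\Omega^c)\le e^{-4R}.
\end{align}
The starting ellipsoid of a run lies between the balls of radii $D^{-1/2}$ and $1$ around $x_0$. On it, $f\le f_*+2\Delta+1$. By Lemma~\ref{Lem:Basic}, the initial density with respect to $\nu$ is at most $e^{2\Delta+1}(2\pi e\kappa nD)^{n/2}\le e^{R-1}$. Metropolis steps preserve this bound, so the probability that a test occurs outside $\Omega$ is negligible.

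For $x\in\Omega$ we have $0\le v_x\le6R$. By Bernstein's inequality, each of the following holds except with negligible probability:
\begin{align}\label{Eq:Tests}
|\hat g_s-g_s|\le\tfrac1{20}\max\{1,g_s\};\qquad
\hat r\le\tfrac32r_0\ \text{ if }r\le r_0;\qquad
\hat r>\tfrac32r_0\ \text{ if }r>2r_0 .
\end{align}
Define the sets of {\em traps} and {\em slides} by
\[
\cT=\Omega\cap\{r\le r_0,\ g\le\tfrac14\},\qquad\cS=\{r\le2r_0,\ g>\tfrac14\}.
\]
Under~\eqref{Eq:Tests}, every test at a trap leads to a report, and every reported point has $g\le\frac12$.

Let $\phi$ be the density of $\N(0,A^{-1})$, and let $p(x,y)=\phi(y-x)\min\{1,e^{f(x)-f(y)}\}$. The entropy dissipation of the Metropolis chain is
\[
\cD(F)=\frac12\iint\nu(x)p(x,y)\,(F(x)-F(y))\log\frac{F(x)}{F(y)}\,dx\,dy .
\]
Call $F$ {\em admissible} if $e^{-\ell}\le F\le e^R$ and $\E_\nu F\le2$.

\begin{lemma}\label{Lem:Slide}
For any $A\succ0$ and any admissible $F$, we have $\E_\nu[F\one_\cS]\le C\cD(F)+Ce^{-\ell}$.
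\end{lemma}
\begin{proof}
Let $d(x)=\E(f(x)-f(x+z)-2\ell)_+$. Since $\Prob(f(x+z)<f(x)+1)\le e\,r(x)$, we have $g\le e(2\ell+1)r+d$. Thus $d\ge\frac18$ on $\cS$.

Put $\rho=F\nu$ and $t=\log(F(x)/F(y))$, so that $f(x)-f(y)=t+\log(\rho(y)/\rho(x))$. Then
\[
(f(x)-f(y)-2\ell)_+\le\one\{f(y)\le f(x)\}\,(t-1)_++e^{-\ell}\frac{\rho(y)}{\rho(x)} .
\]
Integrate against $\rho(x)\phi(y-x)$. In the first term $\phi(y-x)=p(x,y)$, and $F(x)(t-1)_+\le2(F(x)-F(y))t$. The second term contributes at most $2e^{-\ell}$. Hence $\E_\nu[Fd]\le4\cD(F)+2e^{-\ell}$.
\end{proof}

\begin{lemma}\label{Lem:Entropy}
If $0\prec A\preceq\Lambda I$ and $F$ is admissible, then with $\tau=C\ell^2\kappa(R+\Lambda)$,
\[
\Ent_\nu(F)\le\tau\big(\cD(F)+\E_\nu[F\one_\cT]+e^{-\ell}\big).
\]
\end{lemma}
\begin{proof}
Let $G=\sqrt F$, and define
\[
G_1(x)=\frac{\int G(y)p(x,y)\,dy}{\max\{r(x),r_0\}},\qquad
b(x)=\int(G(y)-G(x))^2p(x,y)\,dy+F(x)\one\{r(x)\le r_0\}.
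\]
The function $G_1$ is bounded and locally Lipschitz. For a unit vector $\theta$, the derivative in $x$ satisfies $|\partial_\theta p|\le p\,(\|\nabla f(x)\|+|\langle A\theta,y-x\rangle|)$, so
\[
\int\frac{(\partial_\theta p)^2}{p}\,dy\le2\|\nabla f(x)\|^2+2\Lambda .
\]
On $\{r>r_0\}$ we have $\partial_\theta G_1=r^{-1}\int(G(y)-G_1(x))\,\partial_\theta p\,dy$ and $\int(G(y)-G_1(x))^2p\,dy\le b$. Almost everywhere on $\{r\le r_0\}$ we have $\partial_\theta G_1=r_0^{-1}\int G(y)\,\partial_\theta p\,dy$ and $\int G(y)^2p\,dy\le2b$. In both cases, Cauchy--Schwarz gives
\[
\|\nabla G_1\|^2\le C\ell^2(\|\nabla f\|^2+\Lambda)\,b,\qquad(G-G_1)^2\le C\ell\,b .
\]
On $\Omega$ we have $\|\nabla f\|^2\le10R$. On $\Omega^c$ we use $b\le2e^R$, together with $\E_\nu[\|\nabla f\|^2\one_{\Omega^c}]\le2ne^{-2R}$, which follows from Lemma~\ref{Lem:Basic} and~\eqref{Eq:Omega}. Therefore
\[
\E_\nu\|\nabla G_1\|^2\le C\ell^2(R+\Lambda)(\E_\nu b+e^{-R}).
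\]

Write a bar for centering under $\nu$. If $\Var_\nu G<e^{-2R}$, then~\eqref{Eq:Rothaus} and $\bar G^2\le e^R$ give $\Ent_\nu(F)\le Ce^{-R}$. Otherwise $w=\log_+(\bar G^2/\Var_\nu G)$ satisfies $0\le w\le3R$ and $\E_\nu e^w\le2$. By~\eqref{Eq:Rothaus}, \eqref{Eq:Dual} and LSI,
\[
\Ent_\nu(F)\le\E_\nu[\bar G^2(w+2)]
\le2\E_\nu[\bar G_1^2(w+2)]+CR\,\E_\nu(G-G_1)^2
\le C\kappa\,\E_\nu\|\nabla G_1\|^2+CR\ell\,\E_\nu b .
\]
It remains to bound $\E_\nu b$. Its first term contributes at most $\cD(F)/2$, because $4(\sqrt s-\sqrt t)^2\le(s-t)\log(s/t)$. For the second, use $\{r\le r_0\}\subseteq\cT\cup\cS\cup\Omega^c$, Lemma~\ref{Lem:Slide} and~\eqref{Eq:Omega}.
\end{proof}

\subsection{Analysis of one run}

\begin{lemma}\label{Lem:Run}
For any $A\succ0$, a run makes $\tilde O(N+R^2)$ queries in expectation. If $A\preceq\Lambda I$ and a run reports with probability $p_A$, then the last point of a run without tests is within TV distance $C\sqrt{\ell p_A}$ of $\nu$, up to a negligible term.
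\end{lemma}
\begin{proof}
Let $F_t$ be the density with respect to $\nu$ of the chain without tests. Then $\tilde F_t=F_t+e^{-\ell}$ is admissible, and $\frac d{dt}\Ent_\nu(\tilde F_t)=-\cD(\tilde F_t)$. The differentiation is justified because the generator is bounded on $L^\infty$. Since $\Ent_\nu(\tilde F_0)\le2R$, Lemma~\ref{Lem:Slide} shows that the expected time spent in $\cS$ is at most $CR$. Apart from negligible events, a test that computes $\hat g$ either occurs in $\cS$ or ends the run. This proves the bound on the cost.

Now kill the chain whenever the test clock rings in $\cT$. Let $F_t$ instead denote the density of the surviving part, and again put $\tilde F_t=F_t+e^{-\ell}$. Let $h_t=\E_\nu[F_t\one_\cT]$. The killed mass $p'=\int_0^Nh_t\,dt$ is at most $p_A$ plus a negligible term. By Lemma~\ref{Lem:Entropy},
\[
\frac d{dt}\Ent_\nu(\tilde F_t)
=-\cD(\tilde F_t)-\E_\nu\Big[F_t\one_\cT\log\frac{\tilde F_t}{\E_\nu\tilde F_t}\Big]
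\le-\frac1\tau\Ent_\nu(\tilde F_t)+3\ell h_t+2e^{-\ell}.
\]
As $N\ge\tau\ell$, integration gives $\Ent_\nu(\tilde F_N)\le3\ell p'+2(R+\tau)e^{-\ell}$. Pinsker's inequality gives $\E_\nu|F_N-\E_\nu F_N|\le2\Ent_\nu(\tilde F_N)^{1/2}$. Restoring the killed mass $p'$ completes the proof.
\end{proof}

\subsection{Analysis of the updates}

\begin{lemma}\label{Lem:Update}
Starting from $A_0$, perform updates at adaptively chosen points, each of which lies in $\Omega$ and has $g\le\frac12$ for the current $A$. Except with negligible probability, all updates are well defined, there are fewer than $k_*$ of them, and $A_0\preceq A\preceq\Lambda I$ throughout. Any $k_*$ updates cost $\tilde O(n^2R^2)$ queries.
\end{lemma}
\begin{proof}
One update costs $\tilde O(\sqrt nR^2+n^2R)$ queries, which gives the last claim. We stop the analysis after $k_*$ updates, or as soon as $A_0\preceq A\preceq\Lambda I$ or~\eqref{Eq:Tests} fails.

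\emph{The mean of an update.} Write $z=A^{-1/2}\xi$ with $\xi\sim\gamma$, and $v_s=v_x(x+e^{-s/2}z)$. Define
\[
M_s=-\E[v_s(\xi\xi^\top-I)],\qquad M=\int_0^{s_1}M_s\,ds .
\]
Differentiating the Gaussian density gives $\frac d{ds}g_s=\frac12\Tr M_s$. This is at most $5R\sqrt n$ in absolute value, so $g_s$ varies by at most $\frac1{20}$ between consecutive grid points. Smoothness gives $g_s\ge1-\frac12e^{-s}nD$, which is at least $0.9$ for $s\ge\ell/2$. By~\eqref{Eq:Tests}, $s_1$ exists, $g_{s_1}\ge0.65$, and $g_s\le0.8$ on $[0,s_1]$. In particular,
\begin{align}\label{Eq:Trace}
\Tr M=2(g_{s_1}-g_0)\ge0.3 .
\end{align}

Every convex function $\psi$ of quadratic growth satisfies $\E[\psi(\xi)(\xi\xi^\top-I)]\succeq0$. The function $v_x+\frac12\|\cdot\|^2$ is a maximum of two convex functions, so $M_s\preceq e^{-s}A^{-1}$. Hence
\begin{align}\label{Eq:Safe}
A^{1/2}MA^{1/2}\preceq I .
\end{align}

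Suppose $\zeta\ge0$ and $\E e^{\zeta/4}\le C$. For $s\le s_1$ we have $\E v_s\le1$ and $v_s\le6R$, so
\begin{align}\label{Eq:Level}
\E[v_s\zeta]\le\ell+6R\,\E(\zeta-\ell)_+\le2\ell .
\end{align}
Taking $\zeta=|\xi^\top S\xi-\Tr S|$ with $S$ symmetric and $\|S\|_\HS=1$ gives $\|M\|_\HS\le2\ell^2$.

\emph{The noise.} The update has the form $A\leftarrow A+A_0+\eta A^{1/2}\hat MA^{1/2}$, where $\hat M$ is the average of $J$ independent copies of
\[
Y=-s_1v_s(\xi\xi^\top-I)\one\{\|\xi\|^2\le n\ell\}.
\]
The truncation error $\|\E Y-M\|_\op$ is negligible. Both $\|Y\|_\op$ and $|\Tr Y|$ are at most $C\ell^2nR$. On the truncation event, $(\xi\xi^\top-I)^2\preceq n\ell\,\xi\xi^\top+I$. Using $v_s^2\le6Rv_s$, and~\eqref{Eq:Level} with $\zeta=\langle\xi,\theta\rangle^2$ for unit $\theta$, we get
\[
\|\E Y^2\|_\op\le C\ell^4nR,\qquad\E(\Tr Y)^2\le C\ell^4n^2R .
\]
By~\eqref{Eq:Freedman} and its scalar case, except with negligible probability, $\|\hat M-M\|_\op\le k_*^{-1/2}$ and $|\Tr(\hat M-M)|\le0.1$. Then $\|\hat M\|_\HS\le3\ell^2$, and $\Tr\hat M\ge0.2$ by~\eqref{Eq:Trace}. So $I+\eta\hat M\succ0$, the new matrix is at least $A_0$, and $\log\det A$ increases by at least
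\begin{align}\label{Eq:Det}
\log\det(I+\eta\hat M)\ge\eta\Tr\hat M-\eta^2\|\hat M\|_\HS^2\ge\eta/10 .
\end{align}

\emph{All updates together.} The at most $k_*J$ matrices $J^{-1}A^{1/2}(Y-\E Y)A^{1/2}$ are martingale differences. Each has norm at most $C\Lambda/\ell^4$, and their total conditional variance has norm at most $Ck_*\Lambda^2\ell^4nR/J=C\Lambda^2/\ell^2$. By~\eqref{Eq:Freedman}, except with negligible probability, all partial sums have norm at most $\Lambda/8$. By~\eqref{Eq:Safe} and $A_0\preceq I$, after $i\le k_*$ updates we have
\[
A\preceq(1+2i)I+\tfrac\Lambda4I\preceq\Lambda I .
\]
Thus the bounds on $A$ never fail. Finally, \eqref{Eq:Det} gives $i\eta/10\le n\log(\Lambda D)\le n\ell$, so $i\le10n\ell^6<k_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Upper}}\label{Sec:ProofThmUpper}

\begin{proof}
There are $\tilde O(n/\delta^2)$ runs and at most $k_*$ updates. Since $N=\tilde O(\kappa R)$ and $R=\tilde O(n+\Delta)$, Lemmas~\ref{Lem:Run} and~\ref{Lem:Update} give the query bound.

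Except with negligible probability, all reported points satisfy the hypotheses of Lemma~\ref{Lem:Update}, so the algorithm does not abort and $A\preceq\Lambda I$ throughout. A matrix with $p_A\ge\delta^2/\ell^2$ survives $\lceil\ell^3/\delta^2\rceil$ runs with probability at most $e^{-\ell}$. Hence, again except with negligible probability, the final matrix has $p_A<\delta^2/\ell^2$. The last run uses fresh randomness. By Lemma~\ref{Lem:Run}, the TV error is at most $C\delta/\sqrt\ell$ plus a negligible term, which is at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Cold}}\label{Sec:ProofCold}

\begin{proof}
Keep $\ell$ and $\Lambda$ as before, but now put $R=\lceil\kappa n\ell^2\Lambda\rceil=\tilde O(n^2\kappa)$. The first estimate in~\eqref{Eq:Tests} and Lemma~\ref{Lem:Update} remain valid for this $R$, and do not use LSI. We show how to halve $\Delta$ when $\Delta>R$.

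Multiply $f$, $H$ and $A_0$ by $R/\Delta\le1$, and choose coordinates in which the new $H$ is $I$. The inequality $f-f_*\le\kappa(\|\nabla f\|^2+5n)$ of Lemma~\ref{Lem:Basic} survives this scaling, and now $f(x_0)\le f_*+R$. Starting from $x=x_0$ and $A=A_0$, repeat the following. Draw $R\ell^2$ proposals $x+z$. If one of them lowers $f$ by at least $1$, move there. Otherwise compute $\hat g(x)$; update at $x$ if $\hat g(x)\le0.4$, and stop if not. Abort as in the main loop, and also after more than $R$ moves. The cost is $\tilde O(n^2R^2)$. By Lemma~\ref{Lem:Update}, except with negligible probability, there is no abort and $A\preceq\Lambda I$.

We claim that the procedure does not stop while $f(x)>f_*+R/2$. In that case, on the set $S=\{y:|f(y)-f(x)|<1\}$ we have $\|\nabla f\|^2\ge h:=n\ell^2\Lambda/4$. Define
\[
\Psi(y)=y-\frac{3\nabla f(y)}{\|\nabla f(y)\|^2},\qquad y\in S .
\]
By smoothness, $f(\Psi(y))\le f(y)-2<f(x)-1$. The identity $\|\frac a{\|a\|^2}-\frac b{\|b\|^2}\|=\frac{\|a-b\|}{\|a\|\|b\|}$ shows that $\|\Psi(y)-\Psi(y')\|\ge(1-3/h)\|y-y'\|$. So $\Psi$ is injective and shrinks volumes by a factor of at most $2$. Also $\|\Psi(y)-y\|_A^2\le36/(n\ell^2)$, so $\phi(\Psi(y)-x)\ge\frac12\phi(y-x)$ whenever $\|y-x\|_A^2\le n\ell$.

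Let $p_\downarrow=\Prob(f(x+z)\le f(x)-1)$. Up to negligible terms, we have shown that $\Prob(x+z\in S)\le4p_\downarrow$, and hence $g(x)\le5(R+1)p_\downarrow$. If $p_\downarrow\ge1/(R\ell)$, the procedure moves, except with probability $e^{-\ell}$. Otherwise $g(x)\le\frac14$, so it moves or updates. This proves the claim.

After at most $\ell$ such phases we have $\Delta\le R$, except with negligible probability. Theorem~\ref{Thm:Upper}, with accuracy $\delta/2$, then gives a total cost of $\tilde O(n^6\kappa^2/\delta^2)$. The bounds on the cost of a run and of an update hold deterministically up to a polynomial factor, so negligible events do not affect the expectation.
\end{proof}

\section{Discussion}\label{Sec:Disc}

We have shown that affine-invariant sampling under LSI is possible in discrete time, at a cost governed by the condition number in the best coordinates. We have also shown that it is necessarily slower, by a polynomial factor in the dimension, than sampling with those coordinates in hand.

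The main open question is the exponent of this factor, which lies between $\frac12$ and $2$. Our algorithm pays one factor of $n$ for using random walk steps, and another for restarting after each update. We do not know whether derivatives can remove either one. It is also open whether the cost can be linear in $\kappa$ and polylogarithmic in $\Delta$ and $1/\delta$ at the same time, and whether such a guarantee can hold in R\'enyi divergence. Finally, our lower bound uses non-logconcavity in an essential way, and it would be interesting to identify a natural class beyond logconcave targets for which the cost of learning the coordinates is only additive.

\end{document}
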